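# Keeping a Secret Key in a Drifting Physical Identifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key agreement with a physical identifier is extended to identifiers and noise that drift over time. A device without secure memory rewrites its public helper data at every reconstruction, and an eavesdropper without side information sees all versions. The identifier has i.i.d. cells with finite alphabets. For every stationary drift, the chosen-secret key-storage region for arbitrarily many reconstructions equals the region for one reconstruction. It is achieved with strong secrecy for exponentially many reconstructions, and tampering with the helper data neither exposes nor changes the key. For visible ergodic Markov sources, the key-leakage region is determined. It is the classic region restricted by a degradedness condition, and it can be strictly smaller. For a fixed hidden source with ergodic Markov noise, the known sufficient condition for strong privacy in one use also suffices to sustain it at a positive key rate.

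## I. Introduction

A physical unclonable function (PUF) lets a device recover a key from a noisy measurement and public helper data, so that no secure memory is needed. The trade-offs among the key, privacy-leakage, and storage rates are known for visible sources [2], [3] and for hidden sources with separate measurements [4]. Günlü, Schaefer, and Kramer [1] model correlated measurement noise by a broadcast channel (BC). They show that this correlation can provide strong privacy without a private key.

These results concern one enrollment and one reconstruction. However, identifiers age [5], and noise may stay correlated only within a coherence time [6]. Fixed helper data then lose their value. The device can instead *refresh* the helper data whenever it recovers the key, but every version is public. For instance, suppose it adds a key-dependent codeword to each new binary measurement. If the cells are biased and drift ergodically, then time averages of the helper data reveal the codeword.

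We ask which rates survive an unlimited number of refreshes, and give three answers.

1. For every stationary source, refreshing costs no key or storage rate in the chosen-secret model, even if the adversary can overwrite the helper data.
2. Refreshing can cost privacy. We find the exact key-leakage region for visible ergodic Markov sources.
3. For a fixed hidden source with ergodic Markov noise, the strong privacy of [1] can be sustained by refreshing. It is lost without refreshing if some measurement value is possible under every source value.

The full three-dimensional region is determined only at high key rates, and the key-leakage region of general hidden sources remains open.

The closest earlier works treat an identifier that does not drift. Repeated enrollments [7] and sequential helper-data updates [8] leak nothing about the key under a symmetry condition, and [9] bounds the rate regions for a fixed number of enrollments. For a fixed number of terminals whose observations form a Markov chain, the key capacity with unrestricted public discussion follows from [10]. Our codes need no symmetry, keep only the latest helper data, and last for a time exponential in the number of cells.

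Our main construction lets the key select a permutation of the cells. Permutations have been used in secure sketches [11] and cancelable biometrics [12], and our code selection adapts an argument for arbitrarily varying channels [13]. The main converse combines a single-letterization in the style of sequential source coding [14] with a sum of nonpredictive information terms, as studied in [15]. Belief recursions like (12) occur in dynamic information provision [16].

Section II defines the problem. Section III gives inner bounds, Section IV gives the rate regions, and Section V gives examples. Sections VI and VII contain the achievability proofs, and Section VIII contains the converses.

## II. Problem Definitions

An identifier has $n$ cells. At time $t=0,1,\ldots$, a cell has a hidden output $X_t$ and a measurement $\widetilde X_t$. The process $(X_t,\widetilde X_t)_{t\ge0}$ is stationary with finite alphabets, and its dependence over time is arbitrary. The cells are independent and identically distributed (i.i.d.) copies of this process. Superscripts index cells, $0{:}t$ denotes a range of times, logarithms are to base 2, and $H_b$ is the binary entropy function.

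Put $(X,\widetilde X,Y)=(X_0,\widetilde X_0,\widetilde X_1)$, so that $P_{\widetilde XY|X}$ is the BC of [1]. A *test channel* $P_{U|\widetilde X}$ has a finite output alphabet and satisfies $U-\widetilde X-XY$. The source is *visible* if $X_t=\widetilde X_t$. It is *ergodic Markov* if $(\widetilde X_t)$ is an irreducible and aperiodic Markov chain.

**Definition 1.** A code with $T$ refreshes consists of

- an encoder $(S,W_0)=f_0(\widetilde X_0^n)$ for the generated-secret (GS) model, or $W_0=f_0(\widetilde X_0^n,S)$ for the chosen-secret (CS) model, where a chosen key $S$ is uniform and independent of the source;
- refresh maps $(\hat S_t,W_t)=f_t(\widetilde X_t^n,W_{t-1})$ for $t=1,\ldots,T$.

Here $S\in\mathcal S$ and $W_t\in\mathcal W$. Each map may use fresh local randomness. Only $W_t$ is kept from one time to the next. ◊

**Definition 2.** A tuple $(R_s,R_\ell,R_w)$ is achievable if, for every $\delta>0$ and every $T$, there are an $n$ and a code with $\log|\mathcal S|\le nR_s$ and

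$$\Pr[\hat S_t\ne S\text{ for some }t\le T]\le\delta\qquad\text{(reliability)}\tag{1}$$

$$I(S;W_{0:T})\le\delta\qquad\text{(strong secrecy)}\tag{2}$$

$$I(X_t^n;W_{0:t})\le n(R_\ell+\delta)\ \text{ for all }t\le T\qquad\text{(privacy)}\tag{3}$$

$$H(S)\ge n(R_s-\delta)\qquad\text{(uniformity)}\tag{4}$$

$$\log|\mathcal W|\le n(R_w+\delta)\qquad\text{(storage).}\tag{5}$$

The *key-storage* and *key-leakage* regions are the closures of the projections of the achievable set onto $(R_s,R_w)$ and $(R_s,R_\ell)$, respectively. ◊

Constraint (3) bounds what the whole public record reveals about the current identifier. A GS encoder can draw its own key, so every tuple achievable for the CS model is achievable for the GS model. Our converses use Definition 2. Our main codes also have the following two properties.

**Definition 3.** A tuple is achieved with *exponential lifetime* if, for each $\delta>0$, there is a $\kappa>0$ such that (1)–(5) hold for all large $n$ with $T=\lfloor2^{\kappa n}\rfloor$ and one refresh map used at all times.

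The codes are *tamper resistant* if the following also holds. An adversary may replace each input $W_{t-1}$ by any function of $W_{0:t-1}$, and the device may reject by setting $\hat S_t=W_t=\bot$. For every such adversary, (2) holds and $\Pr[\hat S_t\notin\{S,\bot\}\text{ for some }t\le T]\le\delta$. ◊

## III. Inner Bounds

Define $I^*=\sup_t I(X_t;\widetilde X_{0:t})$, which is at most $H(X)$.

**Theorem 1 (Inner Bounds).** *For every stationary source, the following tuples are achievable for the CS model with exponential lifetime and tamper resistance.*

*(a) For any test channel, with $r=I(U;Y)$,*

$$0\le R_s\le r,\qquad R_\ell\ge\max\{0,\,I^*-r\},\qquad R_w\ge I(U;\widetilde X).\tag{6}$$

*(b) Generate a finite-alphabet process $(U_t)$ by a channel $P_{U_0|\widetilde X_0}$ and a kernel $K(u_t|u_{t-1},\tilde x_t)$. With $r=\inf_tI(U_t;\widetilde X_{t+1})$,*

$$0\le R_s\le r,\quad R_\ell\ge\max\Big\{0,\,\sup_tI(U_{0:t};X_t)-r\Big\},\quad R_w\ge\sup_tH(U_t).\tag{7}$$

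## IV. Rate Regions

**Theorem 2 (Key-storage Region).** *For every stationary source, the CS key-storage region is*

$$\bigcup_{P_{U|\widetilde X}}\big\{(R_s,R_w):\ 0\le R_s\le I(U;Y),\ \ R_w\ge I(U;\widetilde X)\big\}\tag{8}$$

*where $|\mathcal U|\le|\widetilde{\mathcal X}|+1$ suffices. Each pair in (8) with $R_s\ge I^*$ is achievable with $R_\ell=0$. For an ergodic Markov source, (8) is also the GS key-storage region.*

Region (8) is the CS region for a single use. For ergodic Markov sources, the smaller single-use GS storage rate $I(U;\widetilde X)-I(U;Y)$ is therefore lost. The privacy trade-off depends on the following notion.

**Definition 4.** A test channel $Q=P_{U|\widetilde X}$ is *renewable* if $P_{U|Y}$ is a stochastically degraded version of $Q$. That is, there is a channel $G$ such that

$$P_{U|Y}(u|y)=\sum_{u'}Q(u'|y)\,G(u|u')\quad\text{for all }u,y.\tag{9}$$

In words, an outdated description can be simulated from a current one. ◊

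**Theorem 3 (Key-leakage Region).** *For a visible ergodic Markov source, the GS and CS key-leakage regions both equal the closure of*

$$\bigcup_{\text{renewable }P_{U|\widetilde X}}\big\{(R_s,R_\ell):\ 0\le R_s\le I(U;Y),\ \ R_\ell\ge I(U;\widetilde X)-I(U;Y)\big\}.\tag{10}$$

*Each pair in the union is achieved with a finite storage rate, exponential lifetime, and tamper resistance.*

Without the word "renewable", (10) is the single-use region of [2], [3]. We give no cardinality bound for (10), but part (b) below evaluates the region to any accuracy. Write $\pi=P_{\widetilde X}$ and $P=P_{Y|\widetilde X}$.

**Corollary 1.** *Consider a visible ergodic Markov source.*

*(a) Let $k\ge1$ and $\eta_k\in[0,1]$ be such that $I(U;\widetilde X_k)\le\eta_kI(U;\widetilde X_0)$ whenever $U-\widetilde X_0-\widetilde X_k$. Every pair in the key-leakage region satisfies*

$$(1-\eta_k)R_s\le(k-1+\eta_k)R_\ell.\tag{11}$$

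*(b) Fix $\lambda\ge0$ and let $F_0=0$. Let $F_T$ be the upper concave envelope, over distributions $q$ on $\widetilde{\mathcal X}$, of*

$$(1+\lambda)D(qP\|\pi)-\lambda D(q\|\pi)+F_{T-1}(qP).\tag{12}$$

*Then $0\le F_T(\pi)/T-\max(R_s-\lambda R_\ell)\le(1+\lambda)c/T$, where the maximum is over the key-leakage region and $c$ is the constant in Lemma 3.*

We next return to the fixed hidden source of [1], whose scheme gives strong privacy for one use when $I(U;Y)>I(U;X)$.

**Theorem 4 (Strong Privacy).** *Suppose $X_t=X$ and $\widetilde X_t$ is a fixed function of $(X,N_t)$. Given each value of $X$, let $(N_t)$ be a stationary, irreducible, and aperiodic finite Markov chain. Put $\beta=\sum_{\tilde x}\min_xP_{\widetilde X|X}(\tilde x|x)$.*

*(a) Every tuple achievable with fixed helper data $W_t=W_0$ satisfies $\beta R_s\le(1-\beta)R_\ell$.*

*(b) If $I(U;Y)>I(U;X)$ for some test channel, then some $R_s>0$ is achievable for the CS model with a finite storage rate, exponential lifetime, and $I(S,X^n;W_{0:T})\to0$.*

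We claim neither an optimal rate nor tamper resistance in part (b).

**Remark 1.** The decoder for Theorem 1 searches over exponentially many permutations. If tamper resistance is not required, the regions (8) and (10) are achievable with $O(n)$ operations per refresh; see Section VII-C.

## V. Examples

*Aging biased cells.* Let a visible binary cell change from 0 to 1 with probability $a>0$ and from 1 to 0 with probability $b>0$, where $a+b\le1$. The chain is reversible, so
$$P_{U|Y}(u|y)=(1-a-b)Q(u|y)+(a+b)P_U(u).$$
Every test channel is thus renewable, and the whole single-use key-leakage region survives. With fixed helper data, no positive key rate survives because $I(\widetilde X_0;\widetilde X_t)\to0$.

*Short coherence time.* Let $X_t=\widetilde X_t=(N_{t-1},N_t)$ with i.i.d. uniform bits $N_t$. For a single use, $U=N_0$ achieves $(R_s,R_\ell)=(1,0)$. Here $\eta_2=0$, so (11) gives $R_\ell\ge R_s$. Time sharing between $U=\widetilde X$ and a constant is renewable and meets this bound. The key-leakage region is therefore $\{0\le R_s\le1,\ R_\ell\ge R_s\}$.

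*Hidden source with correlated noise.* Let $\widetilde X_t=X+N_t\in\{0,1,2\}$, where $X$ is a uniform bit and $(N_t)$ is an independent symmetric binary Markov chain with flip probability $p=0.05$. We have $\beta=1/2$, so fixed helper data require $R_\ell\ge R_s$. However,
$$I(\widetilde X;Y)=1.5-H_b(p)-p/2\approx1.189>H(X).$$
By Theorem 2, refreshing sustains this maximum key rate with $R_\ell=0$ and $R_w=1.5$.

## VI. Proof of Theorem 1

The device permutes its cells according to the key and publishes a running description of the permuted measurements. Since the cells are i.i.d., this description is independent of the key. The device recovers the key by aligning the description with its next measurement.

### A. A Permutation Code

Let $\hat I(v;b)$ be the mutual information of the joint type of two sequences.

**Lemma 1.** *Fix a finite alphabet $\mathcal A$, numbers $0<\gamma<R$, and a finite set $\Theta\subset[0,\infty)$. For all large $n$, there are coordinate permutations $\sigma_l$, $l\in\mathcal L=[1:2^{\lfloor nR\rfloor}]$, with the following property. For all $v,b\in\mathcal A^n$ and $\theta\in\Theta$, all but a fraction $2^{-n\gamma}$ of the indices $l$ satisfy*

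$$\big|\{l'\ne l:\ \hat I(v;\sigma_{l'}\sigma_l^{-1}b)\ge\theta\}\big|<2^{n(R-\theta+2\gamma)}.\tag{13}$$

*Proof.* Draw the permutations independently and uniformly, and fix $(v,b,\theta)$. For a uniform $\sigma$, the sequence $\sigma b$ is uniform over its type class. Counting types [17, Ch. 2] gives
$$\Pr[\hat I(v;\sigma b)\ge\theta]\le(n+1)^{d}2^{-n\theta},\qquad d=|\mathcal A|^2+|\mathcal A|.$$

Call $l$ *bad* if the indices $l'<l$ alone contribute at least half of the right side of (13). Given $\sigma_1,\ldots,\sigma_{l-1}$, each $\sigma_{l'}\sigma_l^{-1}$ with $l'<l$ is uniform. By Markov's inequality, $l$ is bad with conditional probability at most $p=2(n+1)^d2^{-2n\gamma}$. The number $\nu$ of bad indices thus satisfies $\mathbb E[2^\nu]\le(1+p)^{|\mathcal L|}$, so
$$\Pr\big[\nu\ge\tfrac12|\mathcal L|2^{-n\gamma}\big]\le\exp\Big(|\mathcal L|\big(p-\tfrac{\ln2}{2}2^{-n\gamma}\big)\Big).$$
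This is doubly exponentially small because $\gamma<R$. The same bound holds for the indices $l'>l$. A union bound over the exponentially many triples $(v,b,\theta)$ completes the proof. ∎

### B. Trackers

The case $r=0$ is trivial, so fix $0<\gamma<r/5$ and put $R=r-4\gamma$. A *tracker* consists of possibly randomized maps $W_0=\varphi_0(B_0^n)$ and $W_t=\varphi(W_{t-1},B_t^n)$, and a readout $u^n(W_t)\in\mathcal U^n$. It involves no key. When its inputs $(B_t^n)$ have the law of $(\widetilde X_t^n)$, we require

$$\Pr\big[\hat I(u^n(W_t);B_{t+1}^n)<r-\gamma\text{ for some }t<T\big]\le(T+1)2^{-n\gamma'}\tag{14}$$

for some $\gamma'>0$, all $T$, and all large $n$.

For part (a), type covering [17, Ch. 9] gives a codebook of rate $I(U;\widetilde X)+\gamma$ that contains a jointly typical codeword for every sufficiently typical input. Let $W_t$ be the index of such a codeword for $B_t^n$, or a fixed index if there is none. The readout is the codeword. Given $B_t^n$, the symbols $B_{t+1,i}$ are independent with laws $P_{Y|\widetilde X}(\cdot|B_{t,i})$. Hoeffding's inequality gives (14).

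For part (b), apply $P_{U_0|\widetilde X_0}$ and $K$ independently in each cell, and store $W_t=U_t^n$. If the empirical entropy of $U_t^n$ exceeds $\sup_tH(U_t)+\gamma$, store a constant sequence instead; call this an overflow. The storage rate is at most $\sup_tH(U_t)+\gamma+o(1)$. The process without this truncation is i.i.d. over the cells. Hoeffding's inequality and uniform continuity of entropy give (14), and the same bound on the probability of an overflow up to time $T$.

### C. Reliability, Secrecy, and Tampering

Let $S$ have $\lfloor n\min\{R_s,R\}\rfloor$ bits, and append local random bits to obtain a uniform $L\in\mathcal L$. Apply Lemma 1 with $\Theta$ consisting of $r-\gamma$ and the multiples of $\gamma$ in $[0,\log|\mathcal X|]$. Take $\mathcal A$ to contain $\mathcal U$, $\mathcal X$, $\widetilde{\mathcal X}$, and the alphabet of $V$ in the proof of Lemma 2 below.

The encoder stores $W_0=\varphi_0(\sigma_L\widetilde X_0^n)$. At time $t$, on input $w\ne\bot$, the device tests every $l$ for

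$$\hat I(u^n(w);\sigma_l\widetilde X_t^n)\ge r-\gamma.\tag{15}$$

If exactly one $l$ passes, the device outputs the key part of $l$ and stores $\varphi(w,\sigma_l\widetilde X_t^n)$. In all other cases it rejects.

Compare this with an *ideal* device that knows $L$ and tests only $l=L$. Put $B_t^n=\sigma_L\widetilde X_t^n$. The process $(B_t^n,\sigma_LX_t^n)_{t\ge0}$ has the law of the source and is independent of $L$. Under any tampering strategy, the ideal helper data are functions of $(B_t^n)$ and of the tracker's randomness. Hence $L$ is independent of all these variables jointly. The ideal device therefore has perfect secrecy, and it outputs only $S$ or $\bot$.

Run both devices with the same randomness. They agree until some $l\ne L$ passes (15). We have $\sigma_l\widetilde X_t^n=\sigma_l\sigma_L^{-1}B_t^n$, and the right side of (13) is $2^{-n\gamma}<1$ at $\theta=r-\gamma$. By Lemma 1 and the independence of $L$, the devices ever disagree with probability at most $T2^{-n\gamma}$.

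If $\Pr[W\ne W']\le\varepsilon\le1/2$, then conditioning on the indicator of this event gives, for any finite $Z$,

$$|I(Z;W)-I(Z;W')|\le\varepsilon\log|\mathcal Z|+H_b(\varepsilon).\tag{16}$$

Choose $0<\kappa<\min\{\gamma,\gamma'\}$. Applying (16) with $Z=S$ proves (2), with or without tampering, so the code is tamper resistant. Without tampering, (14) bounds the probability that the ideal device rejects, which proves (1). Constraints (4) and (5) hold for small $\gamma$.

### D. Privacy

**Lemma 2.** *Suppose $(Z^n,\sigma_LX_t^n)$ is i.i.d. with a finite-alphabet law $P_{ZX_t}$ and is independent of $L$. Then, uniformly over $t$ and $P_{ZX_t}$,*
$$I(X_t^n;Z^n)\le n\max\{I(Z;X_t)-R,\ 5\gamma\}+o(n).$$

*Proof.* Write $I=I(Z;X_t)$. The index $L$ is independent of $X_t^n$ and is also independent of $Z^n$. Expanding $I(X_t^n;Z^n,L)$ in two ways gives

$$I(X_t^n;Z^n)=nI-H(L)+H(L|X_t^n,Z^n).\tag{17}$$

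Partition the probability simplex on $\mathcal X$ into finitely many convex sets, on each of which entropy varies by at most $\gamma$. Let $V$ be the index of the set containing $P_{X_t|Z}(\cdot|Z)$. The alphabet of $V$ depends only on $(\mathcal X,\gamma)$, and $I(V;X_t)\ge I-\gamma$.

Choose $\theta\in\Theta$ with $I-3\gamma\le\theta\le\max\{0,I-2\gamma\}$, and form the list $\{l:\hat I(V^n;\sigma_lX_t^n)\ge\theta\}$. With probability tending uniformly to one, the list contains $L$ and, by Lemma 1, has at most $1+2^{n(R-I+5\gamma)}$ elements. Fano's inequality for lists gives
$$H(L|X_t^n,Z^n)\le n\max\{0,R-I+5\gamma\}+o(n).$$
Substitute this into (17). ∎

For part (a), the ideal $W_{0:t}$ is a function of $Z^n=B_{0:t}^n$, and $I(Z;X_t)\le I^*$. For part (b), take $Z^n$ to be the untruncated process $U_{0:t}^n$, which equals $W_{0:t}$ except with vanishing probability. In both cases, Lemma 2 and (16) give (3) for small $\gamma$. ∎

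## VII. Remaining Achievability Proofs

The achievability claims of Theorem 2 follow directly from (6).

### A. Proof for Theorem 3

Let $Q$ be renewable, with $G$ as in (9). Draw $U_0$ through $Q$ and put
$$K(u'|u,y)=\frac{Q(u'|y)\,G(u|u')}{P_{U|Y}(u|y)},$$
with an arbitrary choice where the denominator is zero. This is a kernel by (9). We claim that

$$\Pr[U_{0:t}=u_{0:t},\,\widetilde X_t=x]=\pi(x)\,Q(u_t|x)\prod_{j=1}^tG(u_{j-1}|u_j).\tag{18}$$

The claim holds at $t=0$. To pass to $t+1$, multiply by $P(y|x)$ and sum over $x$. This replaces $\pi(x)Q(u_t|x)$ by $\pi(y)P_{U|Y}(u_t|y)$. Multiplying by $K(u_{t+1}|u_t,y)$ completes the induction.

By (18), the pair $(U_t,\widetilde X_t)$ has the law of $(U,\widetilde X)$, and $U_{0:t-1}-U_t-\widetilde X_t$ is a Markov chain. Thus $I(U_{0:t};\widetilde X_t)=I(U;\widetilde X)$. The Markov property of the source gives $I(U_t;\widetilde X_{t+1})=I(U;Y)$. Now apply (7). ∎

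### B. Proof of Theorem 4(b)

Extend the noise chain to negative times. Since $I(U;N_{-k}|X)\le I(N_0;N_{-k}|X)\to0$, we can fix $k$ such that
$$\Delta=H(U|X,N_{-k})-H(U|Y)>0.$$
Fix $0<\gamma<\Delta/3$ and form $k$ disjoint groups of $m=\lfloor n/k\rfloor$ cells.

At time $t$, the device draws $U^m$ through the test channel from its measurements of group $t\bmod k$. It applies a fresh random Toeplitz hash with $\lfloor m(H(U|X,N_{-k})-\gamma)\rfloor$ output bits. It adds the key, of $\lfloor m(\Delta-3\gamma)\rfloor$ bits, to the last hash bits. It stores the result, the hash seed, and the group number, which takes $O(n)$ bits.

For large $m$, at least $m(H(U|Y)+\gamma)$ hash bits are unmasked. At time $t+1$, typicality decoding therefore recovers $U^m$, and hence the key, with exponentially small error probability.

Consider an ideal device that always uses the true key. Given the group's values $(X^m,N_{t-k}^m)$, the sequence $U^m$ is independent of $(S,X^n,W_{0:t-1})$. The hash is two-universal and its rate is below $H(U|X,N_{-k})$. By the leftover hash lemma [11], applied on the typical set, the seed and hash value are uniform and independent of $(S,X^n,W_{0:t-1})$ up to an exponentially small variational distance.

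Sum these distances and the error probabilities over $t\le2^{\kappa n}$, for a small $\kappa>0$. Then (16) with $Z=(S,X^n)$ proves the claim, at key rate $(\Delta-3\gamma)/k$. ∎

### C. Proof of Remark 1

Run the tracker and test (15) separately on blocks of a large fixed length $n_0$. For Theorem 3, store $U^{n_0}$ without truncation. The readout and the next measurement have the same joint law at all times, so the error probability of each permutation index does not depend on $t$. Discarding the worse half of the indices makes the largest error probability tend to zero as $n_0\to\infty$.

Let $L$ select the block indices through an outer code of rate near one. We use a code that is encoded, and decoded from a fixed positive fraction of errors, in linear time [18], interleaved to fit the index alphabet. The device decodes $L$ and then updates every block. Given $L$, the block errors of the ideal device are independent, so each refresh fails with exponentially small probability.

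Secrecy follows as in Section VI-C because $L$ still selects a permutation of the cells. For Theorem 3, use (17) with $Z^n=U_{0:t}^n$. Its last term is at most $H(L|\widetilde X_{t+1}^n,Z^n)=o(n)$ by data processing and Fano's inequality. ∎

## VIII. Converses

Consider a code satisfying (1)–(5) with $\delta\le1/2$, and put $\epsilon=H_b(\delta)+\delta(R_s+2)$. For $0\le t<T$, Fano's inequality gives

$$H(S|W_t,\widetilde X_{t+1}^n)\le n(\epsilon-2\delta).\tag{19}$$

Together with (2) and (4), this yields

$$n(R_s-\epsilon)\le I(S,W_t;\widetilde X_{t+1}^n).\tag{20}$$

### A. Converse for Theorem 2

The chain $(S,W_t)-\widetilde X_t^n-\widetilde X_{t+1}^n$ holds at $t=0$ for every source, and at all $t$ for a Markov source. In these cases $U_i=(S,W_t,\widetilde X_t^{i-1})$ satisfies $U_i-\widetilde X_{t,i}-\widetilde X_{t+1,i}$ and $\widetilde X_{t+1}^{i-1}-U_i-\widetilde X_{t+1,i}$. By (20) and (5),
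$$n(R_s-\epsilon)\le\sum_iI(U_i;\widetilde X_{t+1,i}),$$
$$n(R_w+\delta)\ge I(W_t;\widetilde X_t^n|S)=\sum_iI(U_i;\widetilde X_{t,i})-I(S;\widetilde X_t^n).$$

For the CS model, take $t=0$, where the last term is zero. For the GS model with an ergodic Markov source, that term is at most $nI(\widetilde X_0;\widetilde X_t)$, and $I(\widetilde X_0;\widetilde X_t)\to0$ as $t\to\infty$.

Introduce a uniform cell index and let $\delta\to0$. The support lemma [17], preserving $P_{\widetilde X}$, $H(\widetilde X|U)$, and $H(Y|U)$, gives the cardinality bound and shows that (8) is closed. ∎

### B. Converse for Theorem 3

For a channel $Q$ with input alphabet $\widetilde{\mathcal X}$, let $\iota(Q)$ be its mutual information under $\pi$. Define the *aged* channel
$$(\mathsf AQ)(u|y)=\sum_xP_{\widetilde X|Y}(x|y)\,Q(u|x).$$
Write $Q'\preceq Q$ if $Q'$ is a degraded version of $Q$. Then $Q$ is renewable exactly when $\mathsf AQ\preceq Q$. The rates in (10) are
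$$s(Q)=\iota(\mathsf AQ),\qquad\ell(Q)=\iota(Q)-\iota(\mathsf AQ),$$
and both lie in $[0,H(\widetilde X)]$.

**Lemma 3.** *Choose integers $k,m\ge1$ such that all entries of $P_{\widetilde X_0|\widetilde X_k}$ are at least $1/m$, and put $c=kmH(\widetilde X)$. Suppose $Q_0,\ldots,Q_{T-1}$ satisfy $\mathsf AQ_{t-1}\preceq Q_t$ for $1\le t<T$. Then there is a renewable $Q$ for which $s(Q)$ and $\ell(Q)$ are within $c/T$ of the averages of $s(Q_t)$ and $\ell(Q_t)$, respectively.*

*Proof.* Such $k$ and $m$ exist because the chain is irreducible and aperiodic. Let $E$ be the identity channel. Form a list consisting of $Q_0,\ldots,Q_{T-1}$ and $m$ copies of each of $E,\mathsf AE,\ldots,\mathsf A^{k-1}E$. Let $Q$ pick an entry uniformly, and output its position together with its output. The functions $s$ and $\ell$ are averages over the list, which gives the claimed accuracy.

The channel $\mathsf AQ$ is obtained by aging every entry. Match the aged entries with the original ones as follows:

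- $\mathsf AQ_{t-1}$ with $Q_t$, for $1\le t<T$;
- the copies of $\mathsf A^jE$ with each other, for $1\le j<k$;
- $\mathsf AQ_{T-1}$ with one copy of $E$.

Each of these aged entries is degraded with respect to its match. The remaining aged entries are $m$ copies of $\mathsf A^kE=P_{\widetilde X_0|\widetilde X_k}$. The remaining original entries are $Q_0$ and $m-1$ copies of $E$.

The latter entries together simulate an erasure channel with erasure probability $1/m$. That channel simulates $\mathsf A^kE$. On an erasure, output a fixed symbol $x_0$. On input $y$, sample from the distribution proportional to $(\mathsf A^kE)(x|y)-\mathbb 1\{x=x_0\}/m$. Hence $\mathsf AQ\preceq Q$. ∎

Let $M_t=(S,W_{0:t})$, with $M_{-1}$ constant. Let $\Gamma_i=\widetilde X_{0:T,i}$ be the whole trajectory of cell $i$, and define
$$V_{t,i}=(M_t,\Gamma^{i-1}).$$
Conditioning on whole trajectories makes $V_{t-1,i}$ a function of $V_{t,i}$. Moreover, $V_{t,i}$ depends only on the other cells, on cell $i$ up to time $t$, and on independent randomness. Thus $V_{t,i}-\widetilde X_{t,i}-\widetilde X_{t+1,i}$ is a Markov chain.

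*Secret-key rate:* By (20) and the independence of the cells, for every $t<T$,

$$n(R_s-\epsilon)\le I(M_t;\widetilde X_{t+1}^n)\le\sum_iI(V_{t,i};\widetilde X_{t+1,i}).\tag{21}$$

*Privacy-leakage rate:* Constraint (3) gives
$$n(R_\ell+\delta)\ge H(W_{0:t}|\widetilde X_{t+1}^n)-H(W_{0:t}|\widetilde X_t^n).$$
Replacing $W_{0:t}$ by $M_t$ raises the first entropy by at most the bound in (19) and does not lower the second. Therefore

$$n(R_\ell+\epsilon)\ge I(M_t;\widetilde X_t^n)-I(M_t;\widetilde X_{t+1}^n).\tag{22}$$

We sum over time before splitting into cells. With $t$ ranging from $0$ to $T-1$,

$$\begin{aligned}
nT(R_\ell+\epsilon)+nH(\widetilde X)
&\overset{(a)}{\ge}\sum_tI(M_t;\widetilde X_t^n|M_{t-1})\\
&\overset{(b)}{=}I(M_{T-1};\Gamma^n)\\
&\overset{(c)}{=}\sum_i\sum_tI(V_{t,i};\Gamma_i|V_{t-1,i})\\
&\ge\sum_i\sum_tI(V_{t,i};\widetilde X_{t,i}|V_{t-1,i})\\
&\overset{(d)}{\ge}\sum_i\sum_t\big[I(V_{t,i};\widetilde X_{t,i})-I(V_{t,i};\widetilde X_{t+1,i})\big]
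\end{aligned}\tag{23}$$

where

- (a) follows by summing (22), shifting the negative terms by one time step, and using $I(M_{T-1};\widetilde X_T^n)\le nH(\widetilde X)$;
- (b) follows from the Markov chain $M_t-(M_{t-1},\widetilde X_t^n)-\Gamma^n$, which holds because the device has no private memory;
- (c) follows from the chain rule, first over cells and then over time;
- (d) follows because the $V_{t,i}$ are nested and $V_{-1,i}$ is independent of cell $i$. The two sides differ by $\sum_iI(V_{T-1,i};\widetilde X_{T,i})\ge0$.

Let $J$ be an independent uniform cell index, and let $Q_t$ be the channel from $\widetilde X_{t,J}$ to $(V_{t,J},J)$. Then $\mathsf AQ_{t-1}$ is the channel from $\widetilde X_{t,J}$ to $(V_{t-1,J},J)$. Nesting gives $\mathsf AQ_{t-1}\preceq Q_t$. By (21), (23), and Lemma 3, some renewable $Q$ satisfies
$$s(Q)\ge R_s-\epsilon-\frac cT,\qquad\ell(Q)\le R_\ell+\epsilon+\frac{c+H(\widetilde X)}T.$$
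Let $\delta\to0$ and $T\to\infty$. The proof covers both models and does not use the storage constraint. ∎

### C. Proof of Corollary 1

For (a), let $Q$ be renewable. Aging preserves degradedness, so $\mathsf A^jQ\preceq Q$ for all $j$. The quantity $\ell(Q)=I(U;\widetilde X|Y)$ cannot increase under degradation. Hence
$$s(Q)-(k-1)\ell(Q)\le s(Q)-\sum_{j=1}^{k-1}\ell(\mathsf A^jQ)=\iota(\mathsf A^kQ)\le\eta_k\big(s(Q)+\ell(Q)\big),$$
which gives (11).

For (b), represent a channel by its random posterior $q$ under the prior $\pi$. Aging maps $q$ to $qP$, and $\iota(Q)=\mathbb E\,D(q\|\pi)$. By Blackwell's theorem [19], $Q'\preceq Q$ exactly when the posterior of $Q$ is obtained from that of $Q'$ by mean-preserving splitting.

Backward induction now shows that $F_T(\pi)$ is the maximum of $\sum_t[s(Q_t)-\lambda\ell(Q_t)]$ over all sequences as in Lemma 3. A renewable channel gives a constant sequence, which proves the lower bound. Lemma 3 proves the upper bound. ∎

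### D. Proof of Theorem 4(a)

Let $M=(S,W_0)$. Let $Y'$ be an output of $P_{\widetilde X|X}$ that is independent of $\widetilde X_0$ given $X$. Since the noise chain mixes, $Y'$ can be coupled with $\widetilde X_t$, independently in each cell, so that $H(\widetilde X_t|Y')\to0$ as $t\to\infty$. By (20), for $1\le t\le T$,

$$\begin{aligned}
n\big(R_s-\epsilon-H(\widetilde X_t|Y')\big)&\le I(M;Y'^n)\le\sum_iI(M,X^{i-1};Y_i')\\
&\overset{(a)}{\le}(1-\beta)\,I(M;X^n)\overset{(b)}{\le}n(1-\beta)(R_\ell+\delta+R_s)
\end{aligned}$$

where (a) follows because $P_{\widetilde X|X}$ is a degraded version of an erasure channel with erasure probability $\beta$, and (b) follows by (3) and $H(S)\le nR_s$. Let $\delta\to0$ and $t\to\infty$. ∎
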